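\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\ev}{{\mathrm{ev}}}
\newcommand{\od}{{\mathrm{od}}}

\begin{document}
\title{Linear control systems with a prescribed regular part of the invariants and the real completion problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controllable single-input linear system with real analytic matrices on a compact interval is determined, up to a change of variables, by $n$ meromorphic invariants. Sklyar and Ignatovich [arXiv:2101.09737] found which tuples of functions occur. We ask whether the regular part of the invariants can be chosen freely once the singular instants and their exponents are fixed. We prove that every real analytic regular part occurs if and only if, at each singular instant, the numbers of even and odd exponents differ by at most one. More precisely, we find the exact minimum, over all regular parts, of the number of inequivalent real systems counted with multiplicity. It is a product of $q$-analogs of Weyl's dimension formula at $q=-1$, and it is attained at a constant regular part.
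\end{abstract}

\section{Introduction}

A controllable autonomous linear system with one input is determined up to coordinates by its characteristic polynomial, whose coefficients are arbitrary. For a controllable system
\begin{equation}\label{sys}
\dot x=A(t)x+b(t)u,\quad x\in\R^n,\ u\in\R,\ t\in[\alpha,\beta],
\end{equation}
with real analytic matrices, the role of these coefficients passes to $n$ meromorphic functions, the \emph{invariants}. They govern the linearizability of non-autonomous nonlinear systems \cite{K,SI}. Their poles are the \emph{singular instants}, where the controllability matrix degenerates. K.~V.~Sklyar and S.~Yu.~Ignatovich \cite{SI} showed that each pole carries integer exponents $0\le k_1<\dots<k_n$, and that the Laurent coefficients at the pole must satisfy $n(n-1)/2$ polynomial equations.

Once the exponents are fixed, the principal parts at the pole contain exactly $n(n-1)/2$ undetermined coefficients. This suggests prescribing the \emph{regular part} of the invariants and solving for the principal parts. Since a control system is real, we need real solutions. We prove that they exist for every real analytic regular part exactly when, at each pole, the numbers of even and odd exponents differ by at most one. We also find the least possible number of real solutions, counted with multiplicity, for all $n$, all positions of the poles and all exponents.

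The closest earlier work concerns differential equations without monodromy. For a constant regular part, B.~Feigin, E.~Frenkel and L.~Rybnikov \cite{FFR} counted the complex solutions by Weyl's dimension formula. Their leading-term argument extends to any regular part, and we use it below; for a related count with $n=2$, see \cite{ET}. It is also known that all solutions are real when the regular part is constant with distinct real characteristic roots \cite{FFR,MTV}. Thus we claim no novelty for the complex count or for the largest number of real solutions.

Lower bounds have been studied for the related problem on spaces of polynomials. A.~Eremenko and A.~Gabrielov \cite{EG} used a topological degree, as we do, and E.~Mukhin and V.~Tarasov \cite{MT} used the signature of a Hermitian form. Neither bound is sharp in general \cite[Section~8]{MT}. Our contribution is the computation of the degree for the present problem and the proof that the resulting bound is \emph{always attained}. The latter gives the necessity of the parity condition. The numbers that arise are familiar from the $q=-1$ phenomenon for tableaux \cite{St}; see also \cite{KVX,El} for signatures and real structures in representation theory. For $n=3$, the same parity condition appears in the study of even solutions of the Toda system \cite{CL}.

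Section~\ref{back} states the problem and reduces it to a polynomial system. Section~\ref{model} treats one singular point by an elementary induction on $n$. The main results, Theorems~\ref{main} and~\ref{wr}, are obtained in Section~\ref{glob}.

\section{Background and statement of the problem}\label{back}

For a controllable system \eqref{sys}, put $\Delta^j=(\frac d{dt}-A)^jb$ and $K=(\Delta^0,\dots,\Delta^{n-1})$. The invariants are the components of $\gamma=K^{-1}\Delta^n$. They are preserved by linear analytic changes of variables, and one such change brings \eqref{sys} to a driftless form $\dot x=g(t)u$. The components of $g$ are then a basis of solutions of
\begin{equation}\label{ode}
Ly=y^{(n)}+\sum_{s=1}^np_s(t)y^{(n-s)}=0,\qquad p_s=-\gamma_{n-s+1},
\end{equation}
and $\det K$ is their Wronskian \cite[Section~2]{SI}. Hence two systems are equivalent under such changes if and only if they have the same invariants.

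The \emph{exponents} at a point are the orders of vanishing $k=(k_1<\dots<k_n)$ of the nonzero solutions of \eqref{ode}. The order of $\det K$ at this point is $\sum_i(k_i-i+1)$. By an \emph{exponent tuple} we mean any strictly increasing tuple of nonnegative integers. The \emph{regular part} of $\gamma$ is what remains after subtracting its principal parts at all poles in $[\alpha,\beta]$.

\begin{dfn}
Fix distinct points $t_1,\dots,t_N\in[\alpha,\beta]$ and exponent tuples $k^1,\dots,k^N$ of length $n$. A \emph{completion} of a real analytic function $\rho:[\alpha,\beta]\to\R^n$ is a meromorphic $\C^n$-valued function $\gamma$ with regular part $\rho$ and no poles outside $\{t_\nu\}$, such that near each $t_\nu$ the equation \eqref{ode} has analytic solutions of orders $k^\nu_1,\dots,k^\nu_n$. A completion is \emph{real} if its principal parts are real.
\end{dfn}

By \cite[Theorem~3]{SI}, the real completions are exactly the invariants of the systems \eqref{sys} with the given data. So they enumerate these systems up to equivalence.

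\medskip
\textbf{Completion Problem.} \emph{For which points and exponents does every $\rho$ have a real completion? How many real completions are guaranteed?}
\medskip

Let us write down the equations at one point, say $t=0$. Suppose that $p_s=\sum_{j\ge-s}p_{s,j}t^j$. With $\theta=t\frac d{dt}$ and $\theta^{\underline j}=\theta(\theta-1)\cdots(\theta-j+1)$, we have
\begin{equation}\label{T}
T:=t^nL=\sum_{r\ge0}t^rf_r(\theta),\qquad
f_r(\theta)=\delta_{r0}\,\theta^{\underline n}+\sum_{s=1}^np_{s,r-s}\,\theta^{\underline{n-s}}.
\end{equation}
Put $\chi_k(\theta)=\prod_i(\theta-k_i)$ and $J=[k_1,k_n]\cap\mathbb Z$. The \emph{matrix of $T$} is the lower triangular matrix $V$, indexed by $J$, with entries $V_{q+r,q}=f_r(q)$.

\begin{thm}[{\cite[Lemma~1, Theorem~2]{SI}}]\label{thSI}
The equation \eqref{ode} with meromorphic coefficients has analytic solutions of orders $k_1,\dots,k_n$ at $t=0$ if and only if each $p_s$ has a pole of order at most $s$, $f_0=\chi_k$, and $\dim\ker V=n$.
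\end{thm}

The proof in \cite{SI} applies to complex coefficients without change. The condition $f_0=\chi_k$ fixes the numbers $p_{s,-s}$, and we assume it from now on.

We express the last condition by Schur complements. Choose $n$ rows $\lambda_1,\dots,\lambda_n$ and $n$ columns $\mu_1,\dots,\mu_n$ whose deletion from $V$ leaves an invertible matrix. There are unique column vectors $\xi_i$ and row vectors $\eta_j$ such that $\xi_i(\mu_l)=\delta_{il}$, $\eta_j(\lambda_l)=\delta_{jl}$, the vector $V\xi_i$ is supported in $\{\lambda_l\}$, and $\eta_jV$ is supported in $\{\mu_l\}$. The Schur complement is the $n\times n$ matrix
\begin{equation}\label{schur}
D^{\lambda,\mu}_{ji}=\eta_jV\xi_i=(V\xi_i)(\lambda_j)=(\eta_jV)(\mu_i).
\end{equation}
It vanishes if and only if $\dim\ker V=n$. The differential of the entry \eqref{schur} is $\eta_j\,dV\,\xi_i$. If the rows and columns of $V$ are rescaled, this entry acquires the factors of the row $\lambda_j$ and the column $\mu_i$.

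The choice $\lambda=\mu=k$ is always possible; we write $D=D^{k,k}$. This matrix is strictly lower triangular. Give the coefficients of $f_r$ the \emph{weight} $r$. Conjugation of $V$ by $\mathrm{diag}(\varepsilon^q)$ shows that $D_{ji}$ is a weighted homogeneous polynomial of weight $k_j-k_i$.

Thus the completions are the solutions of the equations $D_{ji}=0$, $i<j$, written at all points $t_\nu$. The unknowns at each point are $p_{s,r-s}$, $1\le r<s\le n$; there are $n-r$ of weight $r$. The \emph{multiplicity} of a completion is its multiplicity as a solution of this square system. A completion is \emph{simple} if the Jacobian is nonzero there. We need the following standard facts.

\begin{lem}\label{bez}
Give the coordinates of $\C^M$ positive integer weights $r_1,\dots,r_M$. Let $\Psi=\Psi^0+\Psi^1$ be a polynomial map of $\C^M$ to itself with real coefficients. Suppose that $\Psi^0_i$ is homogeneous of weight $w_i>0$, that $\Psi^1_i$ has only terms of smaller weight, and that $\Psi^0$ vanishes only at the origin. Then:

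(i) $\Psi$ has $\prod w_i/\prod r_i$ zeros counted with multiplicity, and they stay bounded when the coefficients of $\Psi^1$ stay bounded;

(ii) the restrictions of $\Psi$ and $\Psi^0$ to $\R^M$ are proper and have the same degree $\delta$, and $\Psi$ has at least $|\delta|$ real zeros counted with multiplicity.
\end{lem}

\emph{Proof.} On the set $\max|z_i|^{1/r_i}=R$, the quantity $\max R^{-w_i}|\Psi^0_i|$ is bounded below by a positive constant, whereas $R^{-w_i}\Psi^1_i=O(1/R)$. This gives the boundedness and shows that $\Psi^0+\varepsilon\Psi^1$, $0\le\varepsilon\le1$, is a proper homotopy. The number of zeros follows from B\'ezout's theorem after the substitution $z_i=\zeta_i^{r_i}$. Finally, a small real regular value has at least $|\delta|$ real preimages. They lie near the real zeros, and their number near each zero does not exceed its multiplicity. \qed

\medskip
Now we introduce the numbers in which the answer is expressed. For an exponent tuple $k$, let $k^\ev$ consist of the numbers $k_i/2$ with $k_i$ even, and let $k^\od$ consist of the numbers $(k_i-1)/2$ with $k_i$ odd.

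\begin{dfn}
The tuple $k$ is \emph{balanced} if the lengths of $k^\ev$ and $k^\od$ differ by at most one. We put
$$
d(k)=\prod_{i<j}\frac{k_j-k_i}{j-i},\qquad
\sigma(k)=\begin{cases}d(k^\ev)\,d(k^\od)&\text{if $k$ is balanced},\\ 0&\text{otherwise},\end{cases}
$$
where empty products equal $1$.
\end{dfn}

Write $|k|=\sum k_i$ and $e(k)=\sum(n-i)k_i$, where $n$ is the length of $k$. For an integer tuple $m$ of length $n-1$, write $m\prec k$ if $k_i\le m_i<k_{i+1}$ for all $i$. We use the classical identity
\begin{equation}\label{H}
H_k(q):=\prod_{i<j}\frac{q^{k_j}-q^{k_i}}{q^{j-i}-1}=\sum_{m\prec k}q^{|m|}H_m(q).
\end{equation}
To obtain it, subtract consecutive rows in the Vandermonde determinant $\det(q^{(l-1)k_i})$ and expand $q^{lk_{i+1}}-q^{lk_i}=(q^l-1)\sum_{k_i\le m_i<k_{i+1}}q^{lm_i}$. Moreover,
\begin{equation}\label{Hval}
H_k(1)=d(k),\qquad H_k(-1)=(-1)^{e(k)}\sigma(k).
\end{equation}
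Indeed, let $k$ have $a$ even entries. At $q=-1$, exactly $\binom a2+\binom{n-a}2$ factors of the numerator and $\binom{\lceil n/2\rceil}2+\binom{\lfloor n/2\rfloor}2$ factors of the denominator vanish. The first number is larger unless $k$ is balanced. In the balanced case they agree, and cancelling the simple zeros gives \eqref{Hval}.

\section{Real solvability in the case of one singular point}\label{model}

In this section the only singular point is $t=0$, and the regular part of $p_s$ is a constant $c_s$. Then \eqref{T} becomes
\begin{equation}\label{mod}
T=\chi_k(\theta)+\sum_{r=1}^nt^rf_r(\theta),\qquad f_r=c_r\theta^{\underline{n-r}}+z_r(\theta),\quad \deg z_r<n-r.
\end{equation}
The unknowns $z$ are the coefficients of the polynomials $z_r$ in the basis $\theta^{\underline j}$. We order them by $r$ and then by $j$. Put
$$
\Phi_k(z;c)=(D_{ji})_{i<j},
$$
with the components ordered by $j-i$ and then by $i$. For $n\le1$ there are no unknowns; by convention, $\Phi_k$ then has one simple real zero with positive Jacobian.

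\begin{lem}\label{poly}
Let $\Phi_k(z;c)=0$, where $z$ may be complex. Let $0\le h\le n$, and suppose that $c_r=0$ for $r>h$. Then $f_r=0$ for $r>h$. In particular, $\Phi_k(\cdot\,;0)$ vanishes only at the origin.

If, in addition, $h\ge1$ and $c_h=1$, then $f_h=\chi_m$, where $m_1<\dots<m_{n-h}$ are exactly the degrees of the nonzero polynomial solutions of $Ty=0$, and
\begin{equation}\label{betw}
k_i\le m_i\le k_{i+h}-h .
\end{equation}
\end{lem}

The assertion on $\Phi_k(\cdot\,;0)$ corresponds to \cite[Theorem~1]{FFR}. For scalar equations it has the following short proof.

\emph{Proof.} Let $r$ be the largest index with $f_r\ne0$, and suppose $r\ge1$. Fix $1\le i\le n-r$. The Taylor polynomials of degree less than $k_{i+r}$ of the solutions form a space of dimension $i+r-1$. Those of degree at most $k_{i+r}-r$ form a subspace of dimension at least $i$.

Let $y$ lie in this subspace. Then $\deg Ty\le k_{i+r}$. On the other hand, $y$ differs from a solution by $O(t^{k_{i+r}})$ and $\chi_k(k_{i+r})=0$, so $Ty=O(t^{k_{i+r}+1})$. Hence $Ty=0$. We have found $i$ independent polynomial solutions of degree at most $k_{i+r}-r$.

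The degree of a polynomial solution is a root of $f_r$. So $\deg f_r\ge n-r$, which is also trivially true for $r=n$. Therefore $c_r\ne0$ and $r\le h$. If $c_h=1$, then $r=h$, the degrees exhaust the roots of $f_h$, and $m_i\le k_{i+h}-h$. Finally, the $i$-dimensional space of solutions of degree at most $m_i$ contains a nonzero solution of order at least $k_i$. Thus $k_i\le m_i$. \qed

\medskip
Next we solve the real problem completely for two special regular parts, those of the operators $y^{(n)}+y^{(n-h)}$ with $h=1$ and $h=2$. Until Theorem~\ref{thmod} we assume that $n\ge2$ and $h\in\{1,2\}$.

Call an exponent tuple $m$ of length $n-1$ \emph{$1$-admissible} if $m\prec k$. Call an exponent tuple $m$ of length $n-2$ \emph{$2$-admissible} if $k^\ev$ and $k^\od$ are nonempty, $m^\ev\prec k^\ev$ and $m^\od\prec k^\od$.

\begin{lem}\label{base}
Let $c_h=1$ and $c_r=0$ for $r\ne h$. Then the real zeros of $\Phi_k(\cdot\,;c)$ correspond exactly to the operators
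$$
T_m=\chi_k(\theta)+t^h\chi_m(\theta)
$$
with $h$-admissible $m$.
\end{lem}

\emph{Proof.} Take a real zero. By Lemma~\ref{poly}, $f_r=0$ for $r>h$ and $f_h=\chi_m$, where $m$ satisfies \eqref{betw}.

\emph{Step 1: if $h=2$, then $f_1=0$.} We use a definiteness argument of the kind familiar from multiparameter spectral theory \cite{At}. Put $m_0=-1$ and $m_{n-1}=+\infty$. Fix $1\le i\le n-1$ and let
$$
q_-=\max(k_i,m_{i-1}+1),\qquad q_+=\min(k_{i+1}-1,m_i).
$$
By \eqref{betw}, $q_-\le q_+$. On the $n$-dimensional space of real solutions $y=\sum y_qt^q$, consider the map
$$
\pi y=\bigl(\chi_m(q_--1)\,y_{q_--1},\ y_{q_-},\dots,y_{q_+},\ \chi_k(q_++1)\,y_{q_++1}\bigr).
$$
Its kernel contains the polynomial solutions of degree at most $m_{i-1}$ and the solutions of order at least $k_{i+1}$. These two spaces have dimensions $i-1$ and $n-i$ and intersect trivially.

Conversely, let $\pi y=0$ and $\widetilde y=\sum_{q<q_-}y_qt^q$. Then $T\widetilde y=O(t^{q_-+1})$ since $y_{q_-}=0$, and $\deg T\widetilde y\le q_-$ since the first coordinate of $\pi y$ vanishes. So $\widetilde y$ is a solution of degree less than $m_i$, and $y-\widetilde y$ is a solution of order greater than $k_i$. Thus the kernel is the sum of the two spaces, and $\pi$ has rank one.

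The first coordinate of $\pi$ vanishes identically. Indeed, if $q_-=k_i$, the image is spanned by $\pi y$ with $y$ of order $k_i$; otherwise $\chi_m(q_--1)=0$. The last coordinate also vanishes. If $q_+=m_i$, the image is spanned by $\pi y$ with $y$ of degree $m_i$; otherwise $\chi_k(q_++1)=0$. Hence there is a nonzero real vector $(y_{q_-},\dots,y_{q_+})$ such that
\begin{equation}\label{jac}
\chi_m(q-1)y_{q-1}+f_1(q)y_q+\chi_k(q+1)y_{q+1}=0,\qquad q_-\le q\le q_+,
\end{equation}
where the terms with $y_{q_--1}$ and $y_{q_++1}$ are omitted.

For $q_-\le q<q_+$, the numbers $\chi_k(q+1)$ and $\chi_m(q)$ have the opposite signs $(-1)^{n-i}$ and $(-1)^{n-i-1}$. So there are $\omega_q>0$ with $\omega_q\chi_k(q+1)+\omega_{q+1}\chi_m(q)=0$. Multiplying \eqref{jac} by $\omega_qy_q$ and summing, we get
$$
\sum_{q=q_-}^{q_+}\omega_q\,y_q^2\,f_1(q)=0.
$$
Therefore the real polynomial $f_1$ has a root in $[q_-,q_+]\subset[k_i,k_{i+1}-1]$. This gives $n-1$ distinct roots. Since $c_1=0$, we have $\deg f_1\le n-2$, and so $f_1=0$.

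\emph{Step 2.} It remains to decide when $D=0$ for $T_m$. We may assume that all $m_l$ and $m_l+h$ belong to $J$, since this follows both from \eqref{betw} and from admissibility. Split $J$ into its $h$ residue classes modulo $h$, and cut the appropriate class between $m_l$ and $m_l+h$ for each $l$. We obtain $h+(n-h)=n$ arithmetic progressions, which we call \emph{strings}.

The matrix of $T_m$ is a direct sum of bidiagonal blocks indexed by the strings. In each block the subdiagonal entries $\chi_m(q)$ are nonzero. So a block has corank one if its string contains some $k_i$, and is invertible otherwise. Hence $\dim\ker V=n$ if and only if every string contains exactly one $k_i$. This is the admissibility of $m$. \qed

\medskip
The zeros $T_m$ are in general multiple. The next lemma shows that they split according to the same problem in dimension $n-h$. For $h=1$, this degeneration is the counterpart of the Gelfand--Tsetlin limit in \cite{Ry}. We need the signs of the Jacobians for $h=1$, and the case $h=2$ will give the sharpness of the lower bound.

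\begin{lem}\label{split}
Let $\widehat c\in\R^{n-h}$ be such that, for every $h$-admissible $m$, all real zeros of $\Phi_m(\cdot\,;\widehat c)$ are simple. Define $c(\tau)$ by
$$
c_r=0\ \ (r<h),\qquad c_h=1,\qquad c_{h+r}=\tau^{2r}\widehat c_r\ \ (1\le r\le n-h).
$$
Then, for all small $\tau>0$, the real zeros of $\Phi_k(\cdot\,;c(\tau))$ are simple. They are in bijection with the pairs $(m,\widehat z)$, where $m$ is $h$-admissible and $\widehat z$ is a real zero of $\Phi_m(\cdot\,;\widehat c)$. For $h=1$, the signs of the Jacobians at corresponding zeros differ by the factor $(-1)^{e(k)+e(m)+|m|}$.
\end{lem}

\emph{Proof. Step 1: equivalent equations near $T_m$.} Fix an admissible $m$. Let $B_i$ be the string containing $k_i$, and let $\lambda_i=\min B_i$, $\mu_i=\max B_i$. At $T_m$, deleting the rows $\lambda_i$ and the columns $\mu_i$ leaves triangular blocks with nonzero diagonal entries. So $D'=D^{\lambda,\mu}$ is an analytic function of $(z,c)$ near $T_m$.

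Let $\xi_i$ be the column vectors in \eqref{schur} for $D$, and let $\eta'_j$ be the row vectors for $D'$. Computing $\eta'_jV\xi_i$ in two ways, we obtain
\begin{equation}\label{PQ}
PD=D'Q,\qquad P_{jl}=\eta'_j(k_l),\quad Q_{li}=\xi_i(\mu_l).
\end{equation}
At $T_m$, the vectors $\xi_i$ and $\eta'_j$ are null vectors of the blocks $B_i$ and $B_j$. Within their strings they satisfy
\begin{equation}\label{rec}
\chi_k(q+h)\,\xi_i(q+h)=-\chi_m(q)\,\xi_i(q),\qquad
\chi_m(q)\,\eta'_j(q+h)=-\chi_k(q)\,\eta'_j(q).
\end{equation}
Their supports are exactly $B_i\cap[k_i,\mu_i]$ and $B_j\cap[\lambda_j,k_j]$. So $P$ and $Q$ are diagonal and invertible at $T_m$. Since $D$ is strictly lower triangular, \eqref{PQ} gives
$$
\Phi':=(D'_{ji})_{i<j}=M\,\Phi_k .
$$
Here the matrix $M$ is analytic, and at $T_m$ it is diagonal with entries $P_{jj}/Q_{ii}$. Thus we may replace $\Phi_k$ by $\Phi'$ near $T_m$.

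\emph{Step 2: rescaling.} Substitute
\begin{equation}\label{resc}
f_h=\chi_m+\tau\varphi,\qquad f_{h+r}=\tau^{2r}\widehat f_r\ \ (r\ge1),\qquad f_1=\tau\psi\ \ \text{if } h=2.
\end{equation}
Here $\deg\varphi<n-h$ and $\deg\psi<n-1$; for $h=1$ the variable $\psi$ is absent. The operator $\widehat T=\chi_m+\sum t^r\widehat f_r$ has the form \eqref{mod} for the tuple $m$, with constants $\widehat c$ and unknowns $\widehat z$.

Call a pair $i<j$ \emph{separated} if $\lambda_j-h\ge\mu_i$. In this case $\mu_i+h$ and $\lambda_j-h$ lie in $J$. Hence $\mu_i=m_l$ and $\lambda_j=m_{l'}+h$ for some $l\le l'$. Conversely, each pair $l\le l'$ comes from exactly one separated pair.

Multiply the entries $V_{q',q}$ by $\tau^{-2(q'-q-h)}$. The result is the matrix of an operator
$$
t^h\bigl(\widehat T+\tau\varphi(\theta)\bigr)+O(\tau^2),
$$
which depends polynomially on $\tau$. The undeleted columns form the set $C=\{q\in J: q+h\in J,\ \chi_m(q)\ne0\}$, and the undeleted rows form the set $C+h$. At $\tau=0$ the corresponding submatrix is triangular with diagonal entries $\chi_m(q)\ne0$. So the rescaled Schur complement is analytic at $\tau=0$, for all values of $\psi,\varphi,\widehat z,\widehat c$. Shifting the row indices by $h$ and using the triangularity of $\widehat T+\tau\varphi$, we find for separated pairs
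\begin{equation}\label{sep}
\begin{aligned}
\tau^{-1}D'_{ji}&=\varphi(m_l)+O(\tau)&&\text{if } l=l',\\
\tau^{-2(m_{l'}-m_l)}D'_{ji}&=D_{l'l}(\widehat T)+O(\tau)&&\text{if } l<l'.
\end{aligned}
\end{equation}
For $h=1$ all pairs are separated.

\emph{Step 3: the remaining equations for $h=2$.} There are $\binom n2-\binom{n-1}2=n-1$ pairs $i<j$ that are not separated. For each of them $\lambda_j\le\mu_i+1$, so the strings $B_i$ and $B_j$ have different parities. We have $T=T_m+\tau(t\psi+t^2\varphi)+O(\tau^2)$, and $t^2\varphi(\theta)$ preserves parity. The formula for the differential of a Schur complement gives
\begin{equation}\label{nonsep}
\tau^{-1}D'_{ji}=\Lambda_{ji}(\psi)+O(\tau),\qquad
\Lambda_{ji}(\psi)=Q_{ii}^{-1}\sum_q\eta'_j(q+1)\,\xi_i(q)\,\psi(q),
\end{equation}
where $Q$, $\eta'_j$ and $\xi_i$ are taken at $T_m$.

The coefficient of $\psi(q)$ is nonzero exactly for $q\equiv k_i\pmod2$ in the interval
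$$
I_{ji}=[\max(k_i,\lambda_j-1),\ \min(\mu_i,k_j-1)].
$$
This interval is nonempty, and its endpoints have the parity of $k_i$. By \eqref{rec}, the ratio of two consecutive nonzero coefficients is
$$
\frac{\chi_m(q)}{\chi_m(q+1)}\cdot\frac{\chi_k(q+1)}{\chi_k(q+2)}.
$$
It is positive, since $\chi_m$ and $\chi_k$ have only integer roots. So, for real $\psi$, the equality $\Lambda_{ji}(\psi)=0$ forces a root of $\psi$ in $I_{ji}$.

If an integer $q$ lies in $I_{ji}$, then one of $q,q+1$ belongs to $B_i$ and the other to $B_j$. Hence $q$ determines the pair $i<j$, and the $n-1$ intervals are disjoint. As $\deg\psi<n-1$, the linear map $\Lambda=(\Lambda_{ji})$ is invertible.

\emph{Step 4: the bijection.} The left hand sides of \eqref{sep} and \eqref{nonsep} form a map $F(\tau;\psi,\varphi,\widehat z;\widehat c)$ that is analytic near $\tau=0$, with
\begin{equation}\label{lim}
F(0;\psi,\varphi,\widehat z;\widehat c)=\bigl(\Lambda(\psi),\ (\varphi(m_l))_l,\ \Phi_m(\widehat z;\widehat c)\bigr).
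\end{equation}
The linear blocks are invertible. By the implicit function theorem, each real zero $\widehat z$ gives one branch of simple real zeros of $\Phi_k(\cdot\,;c(\tau))$. Different pairs $(m,\widehat z)$ give different zeros for small $\tau>0$.

Suppose there were other real zeros along a sequence $\tau\to0$. They are bounded by Lemmas~\ref{bez} and~\ref{poly}. By Lemma~\ref{base}, we may assume that they converge to some $T_m$. Fix a norm on polynomials of degree at most $n$. Let $\kappa$ be the largest of the numbers $\|f_h-\chi_m\|$, $\|z_{h+r}\|^{1/(2r)}$ for $r\ge1$ and, if $h=2$, $\|f_1\|$. Then $\kappa\to0$.

If $\kappa/\tau\to\infty$ along a subsequence, apply \eqref{resc} with $\kappa$ in place of $\tau$. The rescaled unknowns stay bounded and bounded away from the origin, while the rescaled constants $(\tau/\kappa)^{2r}\widehat c_r$ tend to zero. In the limit, \eqref{lim} with $\widehat c=0$ vanishes at a point other than the origin. This contradicts Lemma~\ref{poly}.

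So $\kappa/\tau$ is bounded. Then a subsequence of the unknowns in \eqref{resc} converges to a real zero of \eqref{lim}. By the uniqueness in the implicit function theorem, its terms eventually lie on one of our branches, a contradiction.

\emph{Step 5: signs for $h=1$.} Now $\mu_i=m_i$ for $i<n$ and $\lambda_j=m_{j-1}+1$ for $j>1$. So $(l,l')=(i,j-1)$, and our orderings of the unknowns and equations agree with those in \eqref{lim}. All scaling factors are positive, and $\varphi\mapsto(\varphi(m_l))_l$ has a positive Vandermonde determinant. Hence the required factor is the sign of $\det M=\prod_{i<j}P_{jj}/Q_{ii}$ at $T_m$.

For $k_i\le q<m_i$, both $\chi_m(q)$ and $\chi_k(q+1)$ have the sign $(-1)^{n-i}$. By \eqref{rec}, $Q_{ii}$ has the sign $(-1)^{m_i-k_i}$. For $m_{j-1}<q<k_j$, the numbers $\chi_m(q)$ and $\chi_k(q)$ have opposite signs, so $P_{jj}>0$. It remains to note that
$$
\sum_{i<n}(n-i)(m_i-k_i)=e(m)+|m|-e(k).
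$$
This completes the proof. \qed

\begin{thm}\label{thmod}
(i) Let $\mathcal K$ be a finite set of exponent tuples of length $n\ge1$. There are $c^{\max},c^{\min}\in\R^n$, with $c^{\min}_1=0$, such that for every $k\in\mathcal K$ the map $\Phi_k(\cdot\,;c^{\max})$ has exactly $d(k)$ real zeros and the map $\Phi_k(\cdot\,;c^{\min})$ has exactly $\sigma(k)$ real zeros. All these zeros are simple.

(ii) The degree of the real map $\Phi_k(\cdot\,;0)$ equals $\sigma(k)$.
\end{thm}

\emph{Proof.} For tuples of length $0$ or $1$ there are no unknowns, and $d=\sigma=1$. Let $n\ge2$. Then
\begin{equation}\label{br}
d(k)=\sum_{m\ 1\text{-admissible}}d(m),\qquad \sigma(k)=\sum_{m\ 2\text{-admissible}}\sigma(m).
\end{equation}
The first equality is \eqref{H} at $q=1$. In the second, both sides vanish if all $k_i$ have the same parity. Otherwise a $2$-admissible $m$ is balanced exactly when $k$ is, and we apply the first equality to $k^\ev$ and $k^\od$.

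For $h=1$ or $h=2$, apply the induction hypothesis to the finite set of tuples that are $h$-admissible for some $k\in\mathcal K$. Let $\widehat c$ be the resulting vector $c^{\max}$ if $h=1$, and $c^{\min}$ if $h=2$. By Lemma~\ref{split} and \eqref{br}, the vectors $c(\tau)$ with small $\tau$ satisfy (i).

Denote the degree in (ii) by $\delta(k)$. By Lemmas~\ref{bez} and~\ref{poly}, it is the degree of $\Phi_k(\cdot\,;c)$ for every real $c$. Summing the signs in Lemma~\ref{split} with $h=1$, we get
$$
(-1)^{e(k)}\delta(k)=\sum_{m\prec k}(-1)^{|m|}\,(-1)^{e(m)}\delta(m).
$$
This is the recursion \eqref{H} at $q=-1$, with the same initial values. So $(-1)^{e(k)}\delta(k)=H_k(-1)$, and \eqref{Hval} gives $\delta(k)=\sigma(k)$. \qed

\begin{ex}\rm
Let $k=(0,1,4)$, so that $d(k)=6$ and $\sigma(k)=2$. Since $d(k)$ is even, complex conjugation alone does not guarantee a real zero. For $c=0$, write $f_1=\zeta_1+\zeta_2\theta$ and $f_2=\zeta_3$. Then $D_{21}=\zeta_1$, and on the plane $\zeta_1=0$
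$$
4D_{32}=\zeta_2(\zeta_2^2+3\zeta_3),\qquad 4D_{31}=\zeta_3(\zeta_2^2+\zeta_3).
$$
The value $(0,0,\frac14)$ has the real preimages $(0,0,\pm1)$, both with positive Jacobian. So the degree is indeed $2$. For $c=(0,1,0)$, the two real zeros given by Lemma~\ref{base} are the equations
$$
y'''-\frac2t\,y''+y'-\frac mt\,y=0,\qquad m=0,\,2.
$$
In contrast, for $k=(0,2,4)$ there are no $2$-admissible tuples. For the same $c$, none of the $d(k)=8$ zeros is real.
\end{ex}

\section{Conditions for the existence of real completions}\label{glob}

We pass to an arbitrary regular part and any number of singular instants.

\begin{thm}[On real completions]\label{main}
Fix distinct points $t_1,\dots,t_N\in[\alpha,\beta]$ and exponent tuples $k^1,\dots,k^N$ of length $n$. Put
$$
\mathbf d=\prod_{\nu=1}^Nd(k^\nu),\qquad \boldsymbol\sigma=\prod_{\nu=1}^N\sigma(k^\nu).
$$

(i) Counted with multiplicity, every real analytic $\rho$ has exactly $\mathbf d$ completions, and at least $\boldsymbol\sigma$ of them are real.

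(ii) There is a constant $\rho$ with exactly $\boldsymbol\sigma$ real completions, and a constant $\rho$ with exactly $\mathbf d$ real completions. In both cases the real completions are simple.

(iii) The following are equivalent: every real analytic $\rho$ is the regular part of the invariants of a controllable system \eqref{sys} with real analytic matrices, with exponents $k^\nu$ at $t_\nu$ and no other singular instants; all the tuples $k^\nu$ are balanced.
\end{thm}

\emph{Proof.} (i) Denote the unknowns at $t_\nu$ by $z^\nu$, and consider the coefficient $p_{s,r-s}$ at $t_\nu$. For $1\le r<s$ it is an unknown of weight $r$. For $r\ge s$ it is an affine function of the unknowns that enter the principal parts of $p_s$ at the other points. These have weight at most $s-1<r$. Hence the part of highest weight of the whole system is
\begin{equation}\label{top}
\bigl(\Phi_{k^1}(z^1;0),\dots,\Phi_{k^N}(z^N;0)\bigr).
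\end{equation}
By Lemma~\ref{poly}, this map vanishes only at the origin. By Theorem~\ref{thmod}, its real degree is $\boldsymbol\sigma$. At each point the weights of the equations are $k^\nu_j-k^\nu_i$, and the product of the weights of the unknowns is $\prod_rr^{n-r}=\prod_{i<j}(j-i)$. Now (i) follows from Lemma~\ref{bez}.

(ii) Let $c$ be one of the vectors $c^{\min}$, $c^{\max}$ for a finite set $\mathcal K$ containing all $k^\nu$. Take the regular part of $p_s$ to be
\begin{equation}\label{big}
R^sc_s+v_s(t),
\end{equation}
where $R$ is large and the $v_s$ are fixed real analytic functions. For (ii) we take $v_s=0$; the general case is needed in Theorem~\ref{wr}.

Write each unknown of weight $r$ as $R^r$ times a new unknown, and divide $D_{ji}$ at $t_\nu$ by $R^{k^\nu_j-k^\nu_i}$. By homogeneity, this replaces $p_{s,r-s}$ with $R^{-r}p_{s,r-s}$. The latter is a new unknown for $1\le r<s$, equals $c_s+O(1/R)$ for $r=s$, and is $O(1/R)$ for $r>s$. So the new system depends polynomially on $1/R$ and has the fixed highest part \eqref{top}. At $1/R=0$ it splits into
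$$
\Phi_{k^\nu}(z^\nu;c)=0,\qquad \nu=1,\dots,N.
$$
By Theorem~\ref{thmod}, this limit system has $\boldsymbol\sigma$, respectively $\mathbf d$, real zeros, and they are simple. By Lemma~\ref{bez}, the zeros stay bounded as $R\to\infty$. The implicit function theorem now shows that, for all large $R$, the real zeros are simple and their number is the same.

(iii) This follows from (i) and (ii), since $\boldsymbol\sigma>0$ exactly when all $k^\nu$ are balanced. \qed

\begin{rem}\rm
For generic $\rho$, multiplicities can be ignored. The equations depend only on finite jets of $\rho$ at the points $t_\nu$. By Lemma~\ref{bez}, the projection of the solution set to the space of complex jets is proper. So the jets that admit a multiple completion form an algebraic set. This set misses the regular part with $\mathbf d$ simple completions found in (ii). Outside this proper algebraic set there are at least $\boldsymbol\sigma$ pairwise inequivalent real systems.
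\end{rem}

\begin{rem}\rm
The theorem does not depend on how the regular part is split off. In its definition, one may replace each $(t-t_\nu)^{-j}$ by any fixed real meromorphic function with the same principal parts on $[\alpha,\beta]$. This adds to $p_{s,r-s}$, $r\ge s$, only terms of weight at most $s-1$, and the proof is unchanged.
\end{rem}

\begin{ex}\rm
At a simple zero of $\det K$ the exponents are $k=(0,1,\dots,n-2,n)$, and $d(k)=n$. Here $\sigma(k)=1$ for odd $n$ and $\sigma(k)=0$ for even $n$. With $N\ge1$ simple zeros, the largest number of real completions is $n^N$, and the least is $1$ or $0$, respectively. For $n=2$ and $N=1$, the only equation is
$$
p_{2,-1}^2+p_{1,0}\,p_{2,-1}+p_{2,0}=0 .
$$
It is solved for $p_{2,0}$ in \cite[Example~1]{SI}, while our unknown is $p_{2,-1}$.
\end{ex}

Finally, one may prescribe the determinant of the controllability matrix and leave the exponents free. For a driftless system, $\det K=w$ implies $\gamma_n=\dot w/w$. So only the regular parts of the other invariants remain to be chosen.

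\begin{thm}[On a prescribed determinant]\label{wr}
Let $n\ge2$, and let $w\not\equiv0$ be real analytic on $[\alpha,\beta]$. The following conditions are equivalent:

(i) for all real analytic $\rho_1,\dots,\rho_{n-1}$ on $[\alpha,\beta]$, there is a system $\dot x=g(t)u$ in $\R^n$ with real analytic $g$ such that $\det K=w$ and the regular part of $\gamma_s$ is $\rho_s$ for $s=1,\dots,n-1$;

(ii) $n$ is odd, or all zeros of $w$ in $[\alpha,\beta]$ have even order.
\end{thm}

\emph{Proof.} Let $t_\nu$ be the zeros of $w$, let $\ell_\nu$ be their orders, and let $\rho_n$ be the regular part of $\dot w/w$. The invariants of a system as in (i) are a real completion of $\rho=(\rho_1,\dots,\rho_n)$ with exponents satisfying
\begin{equation}\label{ord}
\sum_i(k^\nu_i-i+1)=\ell_\nu\quad\text{for all }\nu.
\end{equation}
Conversely, such a completion has $\gamma_n=\dot w/w$. So the Wronskian of a basis of solutions is a nonzero constant multiple of $w$. Rescaling one solution, we get the required $g$.

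If (ii) holds, the tuples $k^\nu=(0,1,\dots,n-2,n-1+\ell_\nu)$ are balanced and satisfy \eqref{ord}. Hence (i) follows from Theorem~\ref{main}.

Now let $n$ be even and some $\ell_\nu$ be odd. A balanced tuple has exactly $n/2$ odd entries, so the sum in \eqref{ord} is even for it. Therefore $\boldsymbol\sigma=0$ for each of the finitely many choices of exponents satisfying \eqref{ord}. Let $\mathcal K$ consist of all tuples occurring in these choices. In \eqref{big}, take $c=c^{\min}$, $v_1=-\rho_n$, and $v_s=0$ for $s>1$. Since $c^{\min}_1=0$, the regular part of $\gamma_n$ is $\rho_n$ for every $R$. For large $R$, none of the choices admits a real completion. Thus (i) fails, even for some constant $\rho_1,\dots,\rho_{n-1}$. \qed

\end{document}
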